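# Relaxing demicontractive operators beyond $1-\beta$ in viscosity methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé and Moudafi select a common solution of a monotone equilibrium problem and of the fixed point problem for a demiclosed $\beta$-demicontractive operator $T$. Their viscosity method uses the relaxation $(1-w)I+wT$, and the existing theory needs $w<1-\beta$. We ask how large $w$ may be for a given nonlinear $T$. A cyclic inequality defines a constant $\omega(T)\ge 1-\beta$, and we prove strong convergence for all $0<w<\omega(T)$, also when finitely many equilibrium problems are used in turn. The ratio $\omega(T)/(1-\beta)$ can be arbitrarily large, even for the best $\beta$. The constant is sharp for every $T$ once auxiliary variables are allowed. If $w>\omega(T)$, the method fails for a finite system after one idle real variable is added. It also fails for a single equilibrium problem after taking the product of $T$ with an operator on $\mathbb R^3$ for which $w$ lies in the classical range. We describe $\omega(T)$ by convex conjugation, and we show that a Lipschitz operator has $\omega(T)>0$ exactly when it is demicontractive up to a smooth gradient. The value $w=\omega(T)$ is not treated.

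*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C33.

*Key words and phrases.* Demicontractive operator, equilibrium problem, viscosity method, relaxation, cyclic inequality.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given a nonempty closed convex set $C\subset\mathcal H$ and a bifunction $F:C\times C\to\mathbb R$, we write
$$S_F:=\{u\in C:\ F(u,y)\ge0\ \text{ for all } y\in C\}$$
for the set of equilibria. All bifunctions are assumed to satisfy the standard conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Take $p\ge1$ such pairs $(C_j,F_j)$, indexed modulo $p$, and an operator $T:\mathcal H\to\mathcal H$ with
$$\Omega:=\operatorname{Fix}(T)\cap\bigcap_jS_{F_j}\ne\emptyset .$$
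Let $\mathcal F:\mathcal H\to\mathcal H$ be $L$-Lipschitz and $\eta$-strongly monotone, with $\eta>0$. The problem is to
$$\text{find } x_*\in\Omega\ \text{ such that }\ \langle\mathcal F(x_*),v-x_*\rangle\ge0\quad\text{for all }v\in\Omega. \tag{1.1}$$
Put $T_w:=(1-w)I+wT$. Starting from $x_0\in\mathcal H$, we consider the scheme
$$\left[\begin{array}{l}
u_n\in C_n,\qquad F_n(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C_n,\\[3pt]
v_n=u_n-\alpha_n\mathcal F(u_n),\qquad x_{n+1}=T_wv_n,
\end{array}\right. \tag{1.2}$$
whose parameters satisfy
$$\alpha_n\in[0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \inf_n r_n>0. \tag{H}$$

We call $w>0$ *admissible for $T$* if, for every $p$ and every choice of the other data above, $(x_n)$ and $(u_n)$ converge strongly to a solution of (1.1). We call it *1-admissible* if this holds for $p=1$.

The operator $T$ is *$\beta$-demicontractive* if
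$$\langle x-Tx,x-q\rangle\ge\frac{1-\beta}2|x-Tx|^2\qquad\text{for all }x\in\mathcal H,\ q\in\operatorname{Fix}(T). \tag{1.3}$$
Here we allow any real $\beta<1$. It is *demiclosed* if $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $Tz=z$. Neither property requires continuity.

Scheme (1.2) with $p=1$ is due to Maingé and Moudafi. It builds on the viscosity method of Takahashi and Takahashi [14] and on Yamada's hybrid steepest descent method [17].

**Theorem 1.1** ([11, Theorem 3.5]). *If $T$ is demiclosed and $\beta$-demicontractive with $\beta\in[0,1)$, then every $w\in(0,\frac{1-\beta}2]$ is 1-admissible for $T$.*

Later work on schemes of this type [2, 6, 16] covers strongly quasi-nonexpansive operators, which for $T_w$ means $w<1-\beta$. The same restriction appears in the recent study of vanishing parameters [13, Theorem 4.1]. The composition rules of [5, 8] permit an over-relaxed factor, but the composition must then in general be relaxed again, which changes the algorithm.

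The operators $T=-aI$ show that no bound larger than $1-\beta$ can be stated in terms of $\beta$ alone. This leaves the following question. *For a given operator $T$, which property decides how large $w$ may be, if the equilibrium problems coupled to it are arbitrary?*

A *cycle* is a finite family $(z_i)_{i\in\mathbb Z/m\mathbb Z}$ in $\mathcal H$, with $m\ge1$. For any $T$ with a fixed point, let $\omega(T)\in[0,\infty]$ be the supremum of the numbers $w\ge0$ such that
$$2w\sum_i\langle Tz_{i-1}-z_{i-1},\,z_i-q\rangle\le\sum_i|z_i-z_{i-1}|^2 \tag{1.4}$$
for every cycle and every $q\in\operatorname{Fix}(T)$. We write $T\times S$ for the map $(x,y)\mapsto(Tx,Sy)$.

**Theorem 1.2.** *Let $T$ be demiclosed and $\beta$-demicontractive, with $\operatorname{Fix}(T)\neq\emptyset$. Then $\omega(T)\ge1-\beta$, and every $w\in(0,\omega(T))$ is admissible for $T$. Moreover, for $w>0$ with $w\ne\omega(T)$, the following are equivalent:*

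1. *$w<\omega(T)$;*
2. *$w$ is admissible for $T\times I$ on $\mathcal H\times\mathbb R$;*
3. *$w$ is 1-admissible for $T\times S$ whenever $S:\mathbb R^3\to\mathbb R^3$ is Lipschitz, has a fixed point, and is $\beta'$-demicontractive with $w<1-\beta'$.*

The auxiliary variables cannot in general be omitted from the converse (Example 4.2). Many operators already have the form $T_0\times I$, and for them $\omega(T)$ is the threshold of admissibility on the original space. This is the case for the operators $I-A^*GA$ of split problems when the bounded linear map $A$ is not injective.

The ratio $\omega(T)/(1-\beta)$ is unbounded (Example 4.3). In the new range, $T_w$ need not be quasi-nonexpansive for any norm, so the usual estimates of $|x_n-q|^2$ are unavailable. We replace the squared distance by a function built from (1.4). The argument also covers some operators that are not demicontractive. In finite dimension, for bounded sets $C_j$ and $w\ne\omega(T)$, it identifies all continuous $T$ for which the method is valid for $T\times I$ (Corollary 3.5).

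Several of our tools are borrowed. Building a potential from a cyclic inequality goes back to Rockafellar [12] and to the storage functions of Willems [15]. For linear operators, (1.4) is a numerical radius condition, and Proposition 2.2 is a nonlinear counterpart of a theorem of Ando [1]. Treating a resolvent as an unknown feedback subject to a quadratic inequality is standard in control theory [10], where enlarging the space is also a known way to make a stability test exact [9]. The case distinction in the proof of Theorem 3.2 is a variant of the one in [11].

## 2. Preliminaries

The facts we need about resolvents can be found in [7] and [11, Lemmas 2.1 and 2.3].

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in\mathcal H$ there is a unique point $u=J_rx$ of $C$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The set $S_F$ is closed and convex. Moreover:*

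*(i) for $q\in S_F$ we have $\langle J_rx-x,J_rx-q\rangle\le0$, and hence $|J_rx-q|\le|x-q|$;*

*(ii) if $\inf_k r_k>0$, $J_{r_k}x_k\rightharpoonup u$ and $x_k-J_{r_k}x_k\to0$, then $u\in S_F$.*

From now on $T$ has a fixed point and $B:=I-T$. For a given $q\in\operatorname{Fix}(T)$, set
$$c_w(x,y):=\langle y-T_wx,y-q\rangle
=\tfrac12\big(|y-q|^2-|x-q|^2+|y-x|^2\big)+w\langle Bx,y-q\rangle. \tag{2.1}$$
Inequality (1.4) reads $\sum_ic_w(z_{i-1},z_i)\ge0$. It is affine in $w$ and true for $w=0$. Hence it holds for all cycles and all $q$ exactly when $w\le\omega(T)$. Cycles of length one show that
$$\omega(T)>0\quad\Longrightarrow\quad\langle Bx,x-q\rangle\ge0\ \text{ for all }x\in\mathcal H,\ q\in\operatorname{Fix}(T). \tag{2.2}$$

The cyclic sum of a product is the sum of the cyclic sums of its factors, and it vanishes on the constant cycle at $q$. Therefore
$$\omega(T\times S)=\min\{\omega(T),\omega(S)\}. \tag{2.3}$$
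Note also that $\omega(I)=\infty$.

We denote the Fenchel conjugate of $\psi$ by $\psi^*$.

**Proposition 2.2.** *Let $w>0$. Then $w\le\omega(T)$ if and only if, for each $q\in\operatorname{Fix}(T)$, there is a convex function $\psi$ with $0\le\psi\le|\cdot|^2$ such that*
$$\psi(x-q)+\psi^*(T_wx-q)\le|x-q|^2\qquad\text{for all }x\in\mathcal H. \tag{2.4}$$
*In that case $|T_wx-q|\le2|x-q|$, and the function $\varphi(x):=|x-q|^2-\psi(x-q)$ satisfies*
$$\varphi(y)-\varphi(x)\le c_w(x,y)\qquad\text{for all }x,y\in\mathcal H. \tag{2.5}$$

*Proof.* After a translation, $q=0$. If (2.4) holds, Fenchel's inequality gives
$$\langle T_wx,y\rangle\le\psi^*(T_wx)+\psi(y)\le\varphi(x)+|y|^2-\varphi(y).$$
This is (2.5), and summing it over a cycle gives (1.4). Since $\psi\ge0$ and $\psi^*\ge|\cdot|^2/4$, (2.4) also gives $|T_wx|\le2|x|$.

Conversely, assume (1.4) and define
$$\psi_0(x):=\inf\Big\{|x|^2+\sum_{i=1}^kc_w(z_{i-1},z_i):\ k\ge0,\ z_0=x,\ z_1,\dots,z_k\in\mathcal H\Big\}.$$
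We have $c_w(0,x)=|x|^2$ and $c_w(z_k,0)=0$. The quantity in braces is therefore the cyclic sum of $(0,z_0,\dots,z_k)$, and so $0\le\psi_0\le|\cdot|^2$. Restricting the infimum to $z_1=y$ yields
$$\psi_0(x)\le|x|^2+c_w(x,y)+\psi_0(y)-|y|^2=|x|^2-\big(\langle T_wx,y\rangle-\psi_0(y)\big).$$
Since $y$ is arbitrary, $\psi_0(x)+\psi_0^*(T_wx)\le|x|^2$. The convex function $\psi:=\psi_0^{**}$ satisfies $0\le\psi\le\psi_0$ and $\psi^*=\psi_0^*$, so it satisfies (2.4). □

**Remark 2.3.** With $\psi=\frac12|\cdot|^2$, condition (2.4) says that $T_w$ is quasi-nonexpansive. Under (1.3) this is true for $w=1-\beta$, so
$$\omega(T)\ge1-\beta .$$
The classical range thus corresponds to one particular choice of $\psi$.

If $T$ is bounded and linear, the discrete Fourier transform turns (1.4) into the statement that the complexification of $T_w$ has numerical radius at most one. Ando's theorem [1] then provides a quadratic $\psi$. We shall not use this.

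**Lemma 2.4.** *Let $0<w<\omega(T)$ and $q\in\operatorname{Fix}(T)$. There are $\kappa>0$ and $\Phi:\mathcal H\to\mathbb R$ such that, for all $x,y$,*
$$\kappa|x-q|^2\le\Phi(x)\le|x-q|^2,\qquad \Phi(y)-\Phi(x)+\kappa|y-x|^2\le c_w(x,y).$$

*Proof.* Choose $\lambda\in(w,\omega(T))$, and put $\theta=w/\lambda$ and $\kappa=(1-\theta)/2$. Let $\varphi$ be the function given by Proposition 2.2 for $\lambda$. Since $c_w=\theta c_\lambda+(1-\theta)c_0$, relations (2.1) and (2.5) show that $\Phi:=\theta\varphi+\kappa|\cdot-q|^2$ has the required properties. □

## 3. Main convergence results

For convergence we need only a weak form of (1.3).

**(Q)** For every $q\in\operatorname{Fix}(T)$ and $\varepsilon>0$ there is $K>0$ such that
$$|Bx|^2\le K\langle Bx,x-q\rangle+\varepsilon\big(1+|x-q|^2\big)\qquad\text{for all }x\in\mathcal H .$$

Demicontractive operators satisfy this even with $\varepsilon=0$. We say that (Q) holds *on bounded sets* if the inequality holds on each bounded set, with $K$ depending on the set.

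In Lemma 3.1 and Theorem 3.2 the data are as in Section 1, including (H), and we assume:

**(S)** $T$ is demiclosed and $0<w<\omega(T)$. Either (Q) holds, or (Q) holds on bounded sets and all the $C_j$ are bounded.

Under (S), the set $\operatorname{Fix}(T)$ is closed by demiclosedness. To see that it is convex, let $x=tq_1+(1-t)q_2$ with $q_1,q_2\in\operatorname{Fix}(T)$ and $0<t<1$. Then
$$t\langle Bx,x-q_1\rangle+(1-t)\langle Bx,x-q_2\rangle=0 .$$
Both terms vanish by (2.2), and letting $\varepsilon\to0$ in (Q) gives $Bx=0$. Hence $\Omega$ is closed and convex, and (1.1) has a unique solution $x_*$.

We translate so that $x_*=0$, and we apply Lemma 2.4 with $q=0$. The iterations are grouped into blocks:
$$I_k:=\{kp+1,\dots,kp+p\},\qquad a_k:=\sum_{n\in I_k}\alpha_n,\qquad z_k:=v_{kp},\qquad\Gamma_k:=\Phi(z_k).$$
The next lemma does not assume that the iterates are bounded.

**Lemma 3.1.** *Assume (S). Suppose that $\Gamma_{k+1}>\Gamma_k-\varepsilon_ka_k$ for all $k$ in an infinite set $\mathcal K$, where $0\le\varepsilon_k\to0$. Then $\Gamma_{k+1}\to0$ as $k\to\infty$ in $\mathcal K$.*

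*Proof.* Put $g_n=\mathcal F(u_n)$ and $\rho_k=1+|z_k|$. By Lemma 2.1 and Proposition 2.2,
$$\begin{gathered}|u_n|\le|x_n|\le2|v_{n-1}|,\qquad w|Bv_{n-1}|\le3|v_{n-1}|,\\ |g_n|\le|\mathcal F(0)|+L|u_n|,\qquad|v_n|\le|u_n|+\alpha_n|g_n|.\end{gathered} \tag{3.1}$$
Each block has length $p$. So there is $M$, independent of $k$, such that $x_n,u_n,v_{n-1},v_n,g_n$ and $Bv_{n-1}$ have norm at most $M\rho_k$ for $n\in I_k$.

Since $x_n=T_wv_{n-1}$ and $v_n=u_n-\alpha_ng_n$, Lemma 2.1(i) gives
$$\begin{aligned}c_w(v_{n-1},v_n)&=\langle u_n-x_n,u_n\rangle+\alpha_n\langle g_n,x_n-v_n\rangle-\alpha_n\langle g_n,u_n\rangle\\&\le\alpha_n\big(\langle g_n,x_n-v_n\rangle-\langle g_n,u_n\rangle\big)\ \le\ 3M^2\alpha_n\rho_k^2 .\end{aligned} \tag{3.2}$$
By Lemma 2.4,
$$\Gamma_{k+1}-\Gamma_k+\kappa\sum_{n\in I_k}|v_n-v_{n-1}|^2\le\sum_{n\in I_k}c_w(v_{n-1},v_n)\le3M^2a_k\rho_k^2. \tag{3.3}$$
In particular $a_k>0$ for $k\in\mathcal K$. In the rest of the proof, $k\to\infty$ in $\mathcal K$, and all estimates are uniform in $n\in I_k$.

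Since $a_k\to0$, (3.3) and the hypothesis give $|v_n-v_{n-1}|=o(\rho_k)$. Together with (2.1) and (3.2), this yields
$$w\langle Bv_{n-1},v_{n-1}\rangle=c_w(v_{n-1},v_n)-\langle v_n-v_{n-1},\,v_n+wBv_{n-1}\rangle\le o(\rho_k^2).$$
We now apply (Q). This is allowed in both cases of (S), because $(v_n)$ is bounded when the $C_j$ are. We obtain $\limsup|Bv_{n-1}|^2/\rho_k^2\le\varepsilon(1+M^2)$ for every $\varepsilon>0$. Using $x_n=v_{n-1}-wBv_{n-1}$ and $u_n=v_n+\alpha_ng_n$, we conclude that
$$|Bv_{n-1}|+|x_n-z_k|+|u_n-z_k|+|v_n-z_k|+|g_n-\mathcal F(z_k)|=o(\rho_k). \tag{3.4}$$

Insert (3.4) into the first inequality of (3.2), and sum over $I_k$. By (3.3),
$$-\varepsilon_ka_k<\Gamma_{k+1}-\Gamma_k\le a_k\big(-\langle\mathcal F(z_k),z_k\rangle+o(\rho_k^2)\big).$$
Dividing by $a_k$ and using strong monotonicity, we get
$$\eta|z_k|^2+\langle\mathcal F(0),z_k\rangle\le o\big((1+|z_k|)^2\big). \tag{3.5}$$
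Hence $(z_k)_{k\in\mathcal K}$ is bounded, and the error terms in (3.4) and (3.5) tend to zero.

Let $z$ be a weak cluster point of $(z_k)_{k\in\mathcal K}$. Taking $n=kp+1$ in (3.4) gives $Bz_k\to0$, so $z\in\operatorname{Fix}(T)$. Each $F_j$ is used once in each block, so (3.4) and Lemma 2.1(ii) give $z\in S_{F_j}$ for every $j$. Thus $z\in\Omega$, and $\langle\mathcal F(0),z\rangle\ge0$ by (1.1).

It follows that $\liminf\langle\mathcal F(0),z_k\rangle\ge0$, and (3.5) gives $z_k\to0$. By (3.4), $z_{k+1}\to0$ as well. Finally $\Gamma_{k+1}\le|z_{k+1}|^2\to0$. □

**Theorem 3.2.** *Under (S), the sequences $(x_n)$ and $(u_n)$ of (1.2) converge strongly to the unique solution $x_*$ of (1.1).*

*Proof.* Fix $\varepsilon>0$. There are $\gamma>0$ and $k_0$ such that, for $k\ge k_0$,
$$\Gamma_{k+1}>\varepsilon\quad\Longrightarrow\quad\Gamma_{k+1}\le\Gamma_k-\gamma a_k. \tag{3.6}$$
Otherwise we could find $k_1<k_2<\cdots$ with $\Gamma_{k_i+1}>\varepsilon$ and $\Gamma_{k_i+1}>\Gamma_{k_i}-a_{k_i}/i$, contrary to Lemma 3.1.

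Since $\sum a_k=\infty$ and $\Gamma_k\ge0$, (3.6) forces $\Gamma_k\le\varepsilon$ for some $k\ge k_0$. By (3.6) again, this bound holds for all later $k$. Hence $\Gamma_k\to0$, and so $v_{kp}\to0$. Applying (3.1) at each of the $p$ positions of a block, and using $\alpha_n\to0$, we obtain $x_n\to0$ and $u_n\to0$. □

We turn to the converse, in which $T$ is any operator with a fixed point. The first step is a criterion for periodic orbits.

**Lemma 3.3.** *Let $q\in\operatorname{Fix}(T)$, and let $S:\mathbb R^d\to\mathbb R^d$ be continuous with $S0=0$. Put $\widehat T=T\times S$ and $\hat q=(q,0)$. Let $V_i=(z_i,y_i)$ be a cycle of length $m\ge2$ in $\mathcal H\times\mathbb R^d$, with the $y_i$ pairwise distinct. Suppose that $E_i$ are finite sets containing $\hat q$ such that*
$$\langle\widehat T_wV_{i-1}-V_i,\ V_i-P\rangle>0\qquad\text{for all } i \text{ and all }P\in E_i. \tag{3.7}$$
*Set $C_i=\operatorname{conv}(E_i\cup\{V_i\})$ and $F_i\equiv0$. Then there are a Lipschitz, strongly monotone operator $\mathcal F$ and a number $\bar\alpha\in(0,1)$ with the following property. If $x_0=V_0$ and $0\le\alpha_n\le\bar\alpha$ for all $n$, then scheme (1.2) for $\widehat T$ gives $u_n=V_n$ for all $n$.*

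*Proof.* Choose Lipschitz functions $\chi_i:\mathbb R^d\to[0,1]$ with disjoint compact supports and $\chi_i(y_i)=1$. The map $h(y)=\sum_i\chi_i(y)z_i$ has some Lipschitz constant $\Lambda$. Define
$$\mathcal F(x,y):=\big(x-h(y),\ \mu y\big),\qquad\mu:=\tfrac12(1+\Lambda^2).$$
This operator is Lipschitz. It is $\frac12$-strongly monotone because $a^2-\Lambda ab+\mu b^2\ge\frac12(a^2+b^2)$.

The resolvent of $F_i$ is the projection onto $C_i$. It sends $X$ to $V_i$ whenever $\langle X-V_i,V_i-P\rangle\ge0$ for all $P\in E_i$. By (3.7), this holds on a neighbourhood of $\widehat T_wV_{i-1}$.

We have $u_0=V_0$. If $u_n=V_n$, then $\mathcal F(u_n)=(0,\mu y_n)$, and so
$$x_{n+1}=\big(T_wz_n,\ S_w((1-\mu\alpha_n)y_n)\big).$$
The map $S$ is continuous and the cycle is finite. Hence, for $\bar\alpha$ small enough, this point always lies in the neighbourhood just described, and $u_{n+1}=V_{n+1}$. □

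**Theorem 3.4.** *Let $T:\mathcal H\to\mathcal H$ have a fixed point, and let $w>\omega(T)$. In each of the following settings there are data as in Section 1 for which $(u_n)$ is periodic and not constant.*

*(a) The operator is $T\times I$ on $\mathcal H\times\mathbb R$, all $F_j$ vanish, and the $C_j$ are finitely many segments.*

*(b) The operator is $T\times S$ on $\mathcal H\times\mathbb R^3$, for some Lipschitz $\beta'$-demicontractive $S$ with $\operatorname{Fix}(S)=\{0\}$ and $w<1-\beta'$. Here $p=1$, the bifunction vanishes, and its domain is a polytope.*

*Proof.* There are $q\in\operatorname{Fix}(T)$ and a cycle $(z_i)$ such that the numbers
$$s_i:=\langle T_wz_{i-1}-z_i,\ z_i-q\rangle=-c_w(z_{i-1},z_i)$$
have a positive mean $\bar s$. By running through the cycle twice if necessary, we may assume $m\ge2$.

The numbers $\bar s-s_i$ sum to zero, so they can be written as $t_{i-1}-t_i$. After a small perturbation, the $t_i$ are pairwise distinct and
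$$s_i+t_{i-1}-t_i>0\qquad\text{for all }i. \tag{3.8}$$
The auxiliary variable will store the amounts $t_i$. This turns the positivity of the sum into positivity at each step.

(a) Take $S=I$, $y_i=R+t_i/R$ and $E_i=\{\hat q\}$. As $R\to\infty$,
$$\langle\widehat T_wV_{i-1}-V_i,\ V_i-\hat q\rangle=s_i+(y_{i-1}-y_i)y_i\longrightarrow s_i+t_{i-1}-t_i>0 .$$
So (3.7) holds for large $R$.

(b) Put $\theta_i=2\pi i/m$ and
$$e_i=\tfrac1{\sqrt2}(\cos\theta_i,\sin\theta_i,1),\qquad\nu_i=\tfrac1{\sqrt2}(\cos\theta_i,\sin\theta_i,-1).$$
These are unit vectors, with $\langle\nu_i,e_i\rangle=0$ and $\langle\nu_i,e_l\rangle<0$ for $l\ne i$. By (3.8) we can choose $d_i$ with $-s_i<d_i<t_{i-1}-t_i$. Next choose $c>0$ so large that
$$D_{il}:=\langle T_wz_{i-1}-z_i,\ z_i-z_l\rangle+d_i\big(1-\langle e_i,e_l\rangle\big)-c\langle\nu_i,e_l\rangle>0\qquad(l\ne i).$$
Define
$$y_i=\Big(R+\frac{t_i}R\Big)e_i,\qquad b_i=y_i+\frac{d_ie_i+c\nu_i}R,\qquad A_i=\big(T_wz_{i-1}-z_i,\ b_i-y_i\big).$$
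As $R\to\infty$,
$$\langle A_i,V_i-\hat q\rangle\to s_i+d_i,\qquad\langle A_i,V_i-V_l\rangle\to D_{il}\quad(l\neq i),$$
$$|y_{i-1}|^2-|b_i|^2\to2(t_{i-1}-t_i-d_i).$$
All these limits are positive. Fix $R$ so large that the quantities themselves, and all the numbers $R+t_i/R$, are positive. Then the $y_i$ are distinct, and $\sigma:=\max_i|b_i|/|y_{i-1}|<1$.

With functions $\chi_i$ as in the proof of Lemma 3.3, set
$$Ny:=|y|\sum_i\chi_{i-1}(y)\frac{b_i}{|y_{i-1}|},\qquad S:=I+\frac1w(N-I).$$
The map $S$ is Lipschitz and $S_w=N$. Also $Ny_{i-1}=b_i$ and $|Ny|\le\sigma|y|$, so $\operatorname{Fix}(S)=\{0\}$. Put $\gamma=(1-\sigma)/(1+\sigma)$. Since $|y-Ny|\le(1+\sigma)|y|$,
$$2\langle y-Ny,y\rangle=|y|^2-|Ny|^2+|y-Ny|^2\ge(1+\gamma)|y-Ny|^2 .$$
Thus $S$ is $\beta'$-demicontractive with $1-\beta'=(1+\gamma)w>w$.

Finally, $\widehat T_wV_{i-1}-V_i=A_i$, so (3.7) holds with $E_i=\{\hat q\}\cup\{V_l:l\ne i\}$. All the sets $C_i$ equal $\operatorname{conv}\{\hat q,V_0,\dots,V_{m-1}\}$, so only one equilibrium problem is involved.

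In both cases $\hat q\in\Omega$. Lemma 3.3, with $\alpha_n=\bar\alpha/(n+1)$ and $r_n=1$, completes the proof. □

*Proof of Theorem 1.2.* The first two assertions follow from Remark 2.3 and Theorem 3.2. The products in statements 2 and 3 are demicontractive and demiclosed. If $w<\omega(T)$, their constants $\omega$ exceed $w$, by (2.3) and Remark 2.3, so Theorem 3.2 gives statements 2 and 3. If $w>\omega(T)$, both fail by Theorem 3.4. □

In finite dimension we can dispense with assuming demicontractivity.

**Corollary 3.5.** *Let $T:\mathbb R^d\to\mathbb R^d$ be continuous with $\operatorname{Fix}(T)\ne\emptyset$, and let $w>0$ with $w\ne\omega(T)$. Scheme (1.2) for $T\times I$ on $\mathbb R^{d+1}$ converges to a solution of (1.1) for all data with bounded sets $C_j$ if and only if $w<\omega(T)$ and*
$$\langle x-Tx,x-q\rangle>0\qquad\text{for all }x\notin\operatorname{Fix}(T),\ q\in\operatorname{Fix}(T). \tag{3.9}$$
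*Under these two conditions the same convergence holds for $T$ itself.*

*Proof.* Assume (3.9). On the compact set of points of a closed ball where $|Bx|^2\ge\varepsilon$, the function $\langle Bx,x-q\rangle$ is bounded away from zero. Hence $T$ satisfies (Q) on bounded sets, and so does $T\times I$. Both are demiclosed by continuity, so Theorem 3.2 gives sufficiency.

The condition $w<\omega(T)$ is necessary by Theorem 3.4(a). Suppose that (3.9) fails at $(x,q)$. Then the projection of $T_wx$ onto the segment $[q,x]$ is $x$. Take $p=1$, $C=[q,x]\times\{0\}$, $F\equiv0$, $\mathcal F=I-(x,0)$ and $x_0=(x,0)$. We get $u_n=(x,0)\notin\Omega$ for every $n$. □

## 4. Particular cases

The next result shows where the gain over $1-\beta$ comes from. A smooth gradient may be subtracted from $B=I-T$ in the quadratic term of (1.3).

**Theorem 4.1.** *Let $T$ have a fixed point.*

*(a) Let $\ell\ge0$ and $K>0$. Suppose that for each $q\in\operatorname{Fix}(T)$ there is a differentiable function $f:\mathcal H\to\mathbb R$, not necessarily convex, such that for all $x,y$*
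$$\begin{gathered}f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\ell2|y-x|^2,\\ |Bx-\nabla f(x)|^2\le K\langle Bx,x-q\rangle.\end{gathered} \tag{4.1}$$
*Then $\omega(T)\ge(\ell+K/2)^{-1}$.*

*(b) Conversely, let $B$ be $\Lambda$-Lipschitz, and let $w$ be a real number with $0<w\le\omega(T)$. Then for each $q\in\operatorname{Fix}(T)$ there is a function $f$ with Lipschitz gradient satisfying (4.1) with $\ell=2/w+3\Lambda$ and $K=4\ell$.*

*Proof.* (a) By (4.1) and Young's inequality,
$$\begin{aligned}\langle Bx,y-q\rangle&=\langle Bx,x-q\rangle+\langle Bx-\nabla f(x),y-x\rangle+\langle\nabla f(x),y-x\rangle\\&\ge f(y)-f(x)-\Big(\frac K4+\frac\ell2\Big)|y-x|^2 .\end{aligned}$$
Summing over a cycle gives (1.4) with $w=(\ell+K/2)^{-1}$.

(b) We use the convex envelope construction of [3]. Translate so that $q=0$. Take $\varphi$ from Proposition 2.2 and put $G=(\varphi-\frac12|\cdot|^2)/w$. By (2.1) and (2.5),
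$$G(y)-G(x)\le\langle Bx,y\rangle+\frac1{2w}|y-x|^2 .$$
Consider the quadratic functions
$$P^+_x(z)=G(x)+\langle Bx,z\rangle+\frac\ell2|z-x|^2,\qquad P^-_y(z)=G(y)+\langle By,z-y\rangle-\frac\ell2|z-y|^2 .$$
With $D=|z-x|^2+|z-y|^2$ we have $|y-x|^2\le2D$. Therefore
$$P^+_x(z)-P^-_y(z)\ge\langle Bx-By,z-y\rangle-\frac{|y-x|^2}{2w}+\frac\ell2D\ge\Big(\frac\ell2-\frac1w-\sqrt2\,\Lambda\Big)D\ge0 .$$

Let $h=\inf_x\big(P^+_x+\frac\ell2|\cdot|^2\big)$. Each function $P^-_y+\frac\ell2|\cdot|^2$ is a continuous affine minorant of $h$, so $h^*$ is proper. Each function in the infimum is $\ell|\cdot|^2$ plus an affine function, so $h^*-\frac1{4\ell}|\cdot|^2$ is convex. By the duality between strong convexity and smoothness [4, Theorem 18.15], $h^{**}$ is a finite convex function with $2\ell$-Lipschitz gradient.

Hence $f:=h^{**}-\frac\ell2|\cdot|^2$ has a Lipschitz gradient and satisfies
$$\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\frac\ell2|y-x|^2,\qquad P^-_x\le f\le P^+_x$$
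for all $x,y$. In particular $f(x)\ge G(x)$. For every $d\in\mathcal H$ it follows that
$$G(x)+\langle\nabla f(x),d\rangle-\frac\ell2|d|^2\le f(x+d)\le G(x)+\langle Bx,x+d\rangle+\frac\ell2|d|^2 .$$
Taking $d=(\nabla f(x)-Bx)/(2\ell)$ gives $|\nabla f(x)-Bx|^2\le4\ell\langle Bx,x\rangle$. □

The choice $f=0$, $\ell=0$ in (a) recovers the bound $1-\beta$. At the other extreme, suppose that $B=\nabla f$ is $\ell$-Lipschitz with $\ell>0$, and that $\langle Bx,x-q\rangle\ge0$ for all $x$ and all $q\in\operatorname{Fix}(T)$. Then every $K>0$ is allowed, and $\omega(T)\ge1/\ell$.

For instance, let $f$ be a pseudoconvex function on $\mathbb R^d$ with a minimizer and an $\ell$-Lipschitz gradient. The operator $T=I-\nabla f$ has $\operatorname{Fix}(T)=\operatorname{argmin}f$ and satisfies (3.9). By Corollary 3.5, scheme (1.2) with bounded $C_j$ solves (1.1) for every $w\in(0,1/\ell)$.

We conclude with two examples.

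**Example 4.2.** On $\mathbb R$, let $Tx=-2\max\{x,0\}$. The best constant in (1.3) is $1-\beta=2/3$. Theorem 1.1 thus covers $w\le1/3$, and the quasi-nonexpansive theory covers $w<2/3$.

The function $\psi(x)=\min\{x,0\}^2$ has $\psi^*(y)=y^2/4$ for $y\le0$, and it satisfies (2.4) with $w=1$. The necessary bound $|T_w1|\le2$ excludes $w>1$. Hence $\omega(T)=1$, and all $w\in(0,1)$ are admissible. For $w>2/3$ we have $|T_w1|>1$, so $T_w$ is not quasi-nonexpansive for any norm.

Now let $Tx=-3\max\{x,0\}$. The same necessary bound gives $\omega(T)\le3/4$. Nevertheless $w=1$ is admissible for $T$ on $\mathbb R$. Indeed, for $n\ge1$ we have $x_n\le0$, and hence $x_n\le u_n\le0$ by Lemma 2.1(i). Once $\alpha_nL\le1$, this gives $v_n\le\alpha_n|\mathcal F(0)|$, and so $|x_{n+1}|\le3\alpha_n|\mathcal F(0)|\to0$. By Theorem 3.4, $w=1$ is not admissible for $T\times I$. A variable on which the operator does nothing can therefore destroy convergence.

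**Example 4.3.** On $\mathbb R^2$, let
$$f(x)=\frac{x_1^2+2x_2^2}{\sqrt{1+|x|^4}},\qquad T^\varepsilon=I-\nabla f-\varepsilon I\qquad(0\le\varepsilon\le1).$$
The gradient of $f$ is bounded and has a finite Lipschitz constant $\ell$. Moreover
$$\langle\nabla f(x),x\rangle=\frac{2f(x)}{1+|x|^4}>0\qquad(x\ne0).$$
Thus $\operatorname{Fix}(T^\varepsilon)=\{0\}$, and Theorem 4.1(a) gives $\omega(T^\varepsilon)\ge1/(\ell+1)$ for all $\varepsilon\in[0,1]$.

On the diagonal $x_1=x_2\neq 0$, the angular component of $\nabla f(x)$ has length $|x|/\sqrt{1+|x|^4}$. Hence, on the diagonal,
$$\frac{\langle\nabla f(x),x\rangle}{|\nabla f(x)|^2}\le\frac3{\sqrt{1+|x|^4}}\longrightarrow0\qquad(|x|\to\infty). \tag{4.2}$$

For $\varepsilon>0$, the operator $T^\varepsilon$ satisfies (1.3) with $1-\beta=2\varepsilon/(\ell+1)^2$. Let $\beta_\varepsilon$ be its smallest demicontractivity constant. Evaluate (1.3) at a point of the diagonal, let $\varepsilon\to0$, and then use (4.2). This shows that $1-\beta_\varepsilon\to0$, so
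$$\frac{\omega(T^\varepsilon)}{1-\beta_\varepsilon}\longrightarrow\infty .$$

By (4.2), the operator $T^0$ is not demicontractive. It does satisfy (Q): outside a large ball because $\nabla f$ is bounded, and inside the ball by compactness. By Theorem 3.2, every $w\in(0,1/\ell)$ is admissible for $T^0$.
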